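# A Limit Law for Optimization via Simulation with Multiple Optimal Solutions

Claude

*Autonomous unpublished manuscript*

We find the limiting distribution of the estimated optimal value for a class of optimization-via-simulation algorithms on a finite feasible region with any number of optimal solutions. The class consists of searches whose long-run sampling rates are positive and are set by the current ranking of the sample means. It includes ε-greedy sampling and, under three implementation conventions, the NP+SSM+HC algorithm of Pichitlamken and Nelson. We assume independent replications with finite variances, positive at the optimal solutions. The error after $k$ iterations is of order $k^{-1/2}$, and its limit is given by a diffusion with discontinuous coefficients that we prove to be unique in law. The limit is normal if and only if the optimum is unique.

Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

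Additional Key Words and Phrases: Random search, convergence rate, rank-based diffusion

## 1. INTRODUCTION

By the *estimated optimal value* of a simulation search we mean the largest cumulative sample mean among the solutions it has visited. Andradóttir [1999] advocated reporting the solution that attains this value, and derived convergence rates for searches that do so. Pichitlamken and Nelson [2003] use this rule in their algorithm NP+SSM+HC, which combines nested partitions, sequential selection with memory, and hill climbing. They prove almost sure convergence and, when the optimal solution is unique, a central limit theorem (their Theorems 3.2 and 3.3). They leave the case of several optimal solutions open, although their own buffer allocation problem has two.

If the sampling frequencies converge to positive constants, then ties cause no difficulty: the limit is a maximum of independent normal variables. A search that favors its incumbent behaves differently. The lead keeps passing among the optimal solutions, and the frequencies remain random.

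The closest results come from the bandit literature. Kuang and Wager [2024] and Fan and Glynn [2021] obtain diffusion limits when the sampling probabilities are continuous functions of the data; Kuang and Wager name ε-greedy sampling as a discontinuous rule that their theory does not cover. Han [2026] finds the limit law of Thompson sampling with tied optimal arms, using the regularity of its sampling probabilities. Luedtke and van der Laan [2016] obtain a normal limit under ties in a related problem by changing the estimator. None of these results covers the best sample mean of a search whose sampling rates jump when two sample means cross.

In this article, we obtain the limit law for such searches. The problem is

$$\max_{1\le i\le v}\mu_i,\qquad \mu_i=\mathrm E[Y_{ip}],$$

where $Y_{ip}$ is the output of solution $i$ on replication $p$. The outputs are independent, and identically distributed for each $i$, with variances $\sigma_i^2<\infty$. We label the optimal solutions $1,\dots,m$, write $\mu^*$ for the optimal value, and assume throughout that $\sigma_1,\dots,\sigma_m>0$. After $k$ iterations, solution $i$ has $n_i(k)$ observations with sample mean $\bar Y_i$. The largest sample mean is $\hat\mu_k$, attained by solution $\hat i_k$.

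We show that $\sqrt k(\hat\mu_k-\mu^*)$ converges in distribution for every $m$, jointly with the sampling frequencies. Most of the work lies in proving that the limit is unique. Bass and Pardoux [1987] proved uniqueness for nondegenerate diffusions with piecewise constant coefficients. Our coefficients also depend on the accumulated sample sizes, which carry no noise of their own, and they are singular at time zero.

Section 2 defines the class of searches and the limiting diffusion. Section 3 states the results, and Section 4 concludes. The proofs are in the appendixes.

## 2. RANK-DRIVEN SEARCH

### 2.1 Definition

A search requests observations one at a time, basing each request on earlier observations and on independent random numbers. Requests are grouped into finite iterations, and $\mathcal F_k$ denotes the history through iteration $k$. We write $\mathcal I\{\cdot\}$ for an indicator.

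Let $\Pi$ be the set of the $m!$ rankings of the optimal solutions, and let $\ell(\pi)$ be the solution that $\pi$ puts first. Ranking $\pi$ is *in force* at a given moment if $\bar Y_1,\dots,\bar Y_m$ are strictly ordered according to $\pi$, and $\bar Y_i>\bar Y_j$ whenever $\mu_i>\mu_j$.

A search is *rank-driven* if there are an almost surely finite stopping time $\kappa$, positive constants $\bar n$, $p_0$ and $r_{i\pi}$, and numbers $\varepsilon_b\to0$ such that the following hold on $\{k\ge\kappa\}$.

**(R1)** For every $i\le v$, we have $n_i(k+1)-n_i(k)\le\bar n$ and $\Pr\{n_i(k+1)>n_i(k)\mid\mathcal F_k\}\ge p_0$.

**(R2)** Let $A$ be the event that $\pi$ is in force throughout iterations $k+1,\dots,k+b$. For every $i\le m$, $\pi\in\Pi$ and $b\ge1$,

$$\mathrm E\big[\,|n_i(k+b)-n_i(k)-r_{i\pi}b|\;\mathcal I\{A\}\mid\mathcal F_k\big]\le b\,\varepsilon_b .$$

For example, ε-greedy sampling simulates the current best solution with a fixed probability $1-\epsilon<1$, and a uniformly chosen solution otherwise. It is rank-driven with $r_{i\pi}=\epsilon/v+(1-\epsilon)\mathcal I\{i=\ell(\pi)\}$ and $\varepsilon_b=b^{-1/2}$.

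### 2.2 NP+SSM+HC

An iteration of NP+SSM+HC has the following steps.

1. Partition the most-promising region. Sample candidates from its subregions and from its complement, always including the incumbent.
2. Take $\Delta n_{\rm free}\ge1$ observations from each candidate, and select a winner by the elimination procedure SSM or its variant SSM(REGION).
3. Optionally improve the winner by hill climbing (HC), which obtains observations only through SSM. The result is the new incumbent.
4. Move to the subregion containing the incumbent, or backtrack if there is none. If the region has not changed for $k_0$ iterations, restart from the whole feasible region with a new partitioning criterion.

SSM requests observations from a solution only while its sample size is below a bound computed from the first $n_0$ observations of the candidates. Otherwise it works with cumulative sample means. We fix three implementation conventions.

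**(C1)** The elimination allowance of SSM ($a_{ij}-r\lambda$ in the original notation) is truncated at zero, so a candidate can be eliminated only by one that looks strictly better. Remaining ties are broken by index.

**(C2)** Each HC step counts its current solution among its candidates.

**(C3)** The distribution of the candidate set in Step 1 is determined by the current partition and the incumbent, and gives each feasible solution a positive chance of inclusion. Backtracking leads to the parent region or to the whole feasible region. At restarts, the partitioning criterion changes according to an irreducible Markov chain, for instance cyclically.

### 2.3 The Limiting Diffusion

For $z\in\mathbb R^m$, let $\pi(z)$ rank the coordinates of $z$ in decreasing order, with ties broken by index. Let $W$ be a standard Brownian motion in $\mathbb R^m$. We consider continuous processes satisfying

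$$
\begin{aligned}
dS_i&=\sigma_i\sqrt{r_{i,\pi(Z)}}\,dW_i, & dU_\pi&=\mathcal I\{\pi(Z)=\pi\}\,dt,\\
N_i&=\sum_{\pi\in\Pi}r_{i\pi}U_\pi, & Z_i&=S_i/N_i\quad(t>0).
\end{aligned}\tag{1}
$$

Here $U_\pi$ is the time spent in ranking $\pi$. The processes $N_i$ and $Z_i$ represent the sample size and the error of the sample mean of solution $i$.

## 3. PROPERTIES OF RANK-DRIVEN SEARCH

We first place NP+SSM+HC in our class.

**LEMMA 3.1.** *Under (C1)–(C3), NP+SSM+HC is rank-driven with $r_{i\pi}=\Delta n_{\rm free}\,\varphi_{i,\ell(\pi)}$. Here $\varphi_{i\ell}>0$ is the long-run fraction of iterations in which $i$ is a candidate in Step 1 when the incumbent is held at $\ell$. It does not depend on the output distributions, and $\varphi_{\ell\ell}=1$.*

**THEOREM 3.2.** *For all $m\ge1$ and all positive $\sigma_i$ and $r_{i\pi}$, system (1) has a weak solution with $S(0)=0$ and $U(0)=0$. This solution is unique in law.*

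For this solution, put $G=\max_{i\le m}Z_i(1)$. Our main result is the following.

**THEOREM 3.3.** *For every rank-driven search, almost surely $\hat i_k$ is optimal for all large $k$. As processes in $t\ge0$,*

$$\Big(k^{-1/2}\sum_{p\le n_i(\lfloor kt\rfloor)}(Y_{ip}-\mu^*),\ \ k^{-1}n_i(\lfloor kt\rfloor)\Big)_{i\le m}\ \Rightarrow\ (S_i(t),N_i(t))_{i\le m}.\tag{2}$$

*In particular,*

$$\sqrt k\,(\hat\mu_k-\mu^*)\Rightarrow G,\qquad \Pr\{\hat i_k=i\}\to\Pr\{Z_i(1)=G\}\quad(i\le m).$$

*The distribution of $G$ is continuous.*

When $m=1$, Lemma 3.1 gives $G\sim N(0,\sigma_1^2/\Delta n_{\rm free})$, which is the central limit theorem of Pichitlamken and Nelson. The next theorem shows that no normal limit is possible when $m\ge2$. Define

$$I_-=\min_{\pi}\sum_{i\le m}\frac{r_{i\pi}}{\sigma_i^2},\qquad I_+=\min_\pi\frac{r_{\ell(\pi),\pi}}{\sigma_{\ell(\pi)}^2}.$$

**THEOREM 3.4.** *We have*

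$$\Pr\{G\le-x\}\le e^{-I_-x^2/2}\quad(x>0),\qquad \liminf_{x\to\infty}x^{-2}\log\Pr\{G\ge x\}\ge-I_+/2 .$$

*Hence $G$ is normal if and only if $m=1$. Moreover, the support of $N(1)$ contains every vector $(r_{i\pi})_{i\le m}$. Thus, for $i\le m$, $n_i(k)/k$ has a constant limit in probability if and only if $r_{i\pi}$ does not depend on $\pi$.*

A confidence interval can be formed without knowing $m$. Let $\hat\Theta_k=\{i:\bar Y_i\ge\hat\mu_k-k^{-1/4}\}$. Let $\hat q_\beta$ be the $\beta$-quantile of $G$ computed with $\hat\Theta_k$ as the optimal set, the rates of Lemma 3.1, and the sample variances (any zero being replaced by one).

**COROLLARY 3.5.** *For NP+SSM+HC under (C1)–(C3), and $0<\alpha<1$,*

$$\Pr\big\{\hat\mu_k-\hat q_{1-\alpha/2}/\sqrt k\le\mu^*\le\hat\mu_k-\hat q_{\alpha/2}/\sqrt k\big\}\to1-\alpha .$$

## 4. CONCLUSION

A rank-driven search estimates the optimal value at rate $k^{-1/2}$, however many optimal solutions there are. Its limit law depends on the algorithm only through the rates $r_{i\pi}$, and on the optimal solutions' outputs only through their variances. Partitioning, selection and local improvement schemes can therefore be exchanged freely as long as (R1) and (R2) hold.

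Our statements concern a fixed problem, and we do not claim that the coverage in Corollary 3.5 is uniform over nearly tied means. We have no general closed form for the distribution of $G$.

## APPENDIXES

Theorem 3.2 is immediate for $m=1$, so Appendixes B–D assume $m\ge2$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the supremum norm for functions.

## A. PROOF OF LEMMA 3.1

There are finitely many partitions and incumbents. By (C3), each solution is therefore a candidate with conditional probability at least some $p_0>0$.

Let $\bar N\ge n_0$ be the largest of SSM's sample-size bounds over all candidate sets. It is a finite function of the first $n_0$ observations of the solutions, so SSM requests finitely many observations in the whole run. Together with (C1) and (C2), this shows that HC cannot cycle forever, and every iteration ends. The conditional Borel–Cantelli lemma now gives $n_i(k)\to\infty$. Hence the first iteration $\kappa$ at which all sample sizes exceed $\bar N$ is a finite stopping time.

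After $\kappa$, SSM requests no observations and returns the candidate with the largest sample mean. Each candidate in Step 1 receives exactly $\Delta n_{\rm free}$ observations, and other solutions receive none. This proves (R1).

Now hold the incumbent at $\ell$. The current region and its ancestors, the criterion, the restart counter and the candidate set then form a finite Markov chain. The search backtracks until its region contains $\ell$, and afterward the regions are nested. So a restart occurs within a bounded number of iterations from any state. By (C3), the chain has a single recurrent class. The fraction of iterations in which $i$ is a candidate therefore converges in $L^1$ to a constant $\varphi_{i\ell}\ge p_0$, uniformly in the initial state.

In a block of iterations after $\kappa$, solution $\ell=\ell(\pi)$ becomes a candidate after a wait with mean at most $1/p_0$. From then on, run the search and the chain above with the same random numbers. By (C1) and (C2), they agree as long as $\pi$ is in force. This proves (R2). ∎

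## B. STABILITY OF PIECEWISE CONSTANT DIFFUSIONS

Fix $\Lambda\ge1$, and let $\mathcal A$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$. Constants in this appendix depend only on $m$ and $\Lambda$, unless a subscript indicates otherwise.

Let $\mathcal H$ be any family of hyperplanes of the form $\{z_i=z_j\}$. Let $a:\mathbb R^m\to\mathcal A$ be constant on each chamber cut out by $\mathcal H$. An *$\epsilon$-perturbation* is a continuous martingale $X$ whose covariance rate $\alpha_t$ lies in $\mathcal A$ and satisfies $|\alpha_t-a(X_t)|\le\epsilon$.

By the occupation time formula, a continuous semimartingale whose covariance rate is locally bounded below spends zero time on any hyperplane. The time integrals in our martingale problems are thus almost surely continuous functionals of such a process, and the martingale problems are preserved under weak limits. We call this the *closure property*.

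We use three published results.

**(F1)** [Bass and Pardoux 1987, Theorem 2.1]. The martingale problem for $L=\frac12\operatorname{tr}(aD^2)$ is well posed when $a$ is uniformly elliptic and constant on each of finitely many polyhedra.

Call its solution $X^0$. A process that is an $\epsilon$-perturbation up to a stopping time can be continued as $X^0$. For bounded Borel $u$ and $f$, we say that $Lu=f$ in an open set if $u(X^0_t)-\int_0^tf(X^0_s)\,ds$ is a local martingale until the set is left, for every starting point in the set.

**(F2)** [Krylov and Safonov 1981]. If $Lu=f$ in $B(x,2)$, then a Hölder seminorm of $u$ on $B(x,1)$, with exponent depending only on $m$ and $\Lambda$, is at most $C(\operatorname{osc}u+\|f\|)$. If $f=0$ and $u\ge0$, then $\sup_{B(x,1)}u\le C\inf_{B(x,1)}u$.

These estimates apply to our notion of solution because, by (F1) and closure, $X^0$ is the weak limit of diffusions with mollified coefficients.

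**(F3)** [Kim and Krylov 2007]. For uniformly elliptic coefficients that are measurable functions of one linear coordinate, the $W^{2,p}$ estimate holds for $p>2$. We use its interior form with $p=m+1$: the $W^{2,p}$ norm of $u$ on a ball is bounded by a constant times the $L^p$ norms of $u$ and $Lu$ on a larger concentric ball.

**LEMMA B.1.** *Let $Lu=f$ in $B(x,2r)$, and let $X$ be an $\epsilon$-perturbation started at $x$. If the stopping time $\tau$ is no later than the exit from $B(x,r)$, then*

$$\Big|\mathrm E\Big[u(X_\tau)-u(x)-\int_0^\tau f(X_t)\,dt\Big]\Big|\le C\epsilon\big(\operatorname{osc}_{B(x,2r)}u+r^2\|f\|\big).\tag{3}$$

The proof, like that of Bass and Pardoux, is an induction that compares solutions near an edge of the partition with a positive solution.

PROOF. By scaling, take $r=1$ and $\operatorname{osc}u+\|f\|\le1$. Since $\mathrm E\tau\le C$, (3) holds trivially without the factor $\epsilon$. We may therefore assume that $\epsilon$ is small. We use induction on $|\mathcal H|$.

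Suppose $|\mathcal H|\le1$. Mollify $a$ in its one variable and solve the Dirichlet problem on $B(x,7/4)$ with source $f$ and boundary values $u$. By (F3) and the usual boundary barriers, a subsequence converges to a $W^{2,p}_{\rm loc}$ solution of the original equation with the same boundary values. Itô's formula for Sobolev functions identifies it with $u$. Thus $D^2u$ is bounded in $L^p(B(x,3/2))$. The left side of (3) is at most $C\epsilon\,\mathrm E\int_0^\tau|D^2u(X_t)|\,dt$, and Krylov's estimate $\mathrm E\int_0^\tau|g(X_t)|\,dt\le C\|g\|_{L^p}$ gives (3). See Krylov [1980, Chap. 2] for both tools.

Now suppose $|\mathcal H|\ge2$. Let $\Sigma$ be the intersection of the hyperplanes, $z^\perp$ the projection of $z$ onto $\Sigma^\perp$, and $\rho(z)=|z^\perp|$. Call a function *invariant* if it depends only on $z^\perp$. Since $\dim\Sigma^\perp\ge2$, spheres in $\Sigma^\perp$ are connected. By (F2), every nonnegative invariant solution of $Lg=0$ in $\{s/2<\rho<2s\}$ satisfies

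$$\min_{\rho=s}g\ge c_0\max_{\rho=s}g,\tag{4}$$

with $0<c_0<1$.

Let $K$ be a large power of two, to be fixed in Step 3. Let $h(z)$ be the probability that $X^0$, started at $z$, reaches $\{\rho\ge K\}$ before $\{\rho\le1\}$. Put $q=\min_{\rho=2}h$. Since $\rho(X^0)$ is a submartingale, $q\ge1/K$.

*Step 1: Invariant solutions.* We show that there are $C_1,\gamma>0$, independent of $K$, such that every bounded invariant solution of $Lw=0$ in $\{\rho<K\}$ satisfies

$$\operatorname{osc}_{\rho\le1}w\le\theta\operatorname{osc}_{\rho<K}w,\qquad\theta=C_1qK^{-\gamma}.\tag{5}$$

Normalize so that $w(0)=0$ and $|w|\le1$, and let $b=\sup_{\rho\le1}|w|$. Optional stopping gives $|w|\le b+h$ on $\{\rho<K\}$.

Suppose $|w|\le g:=b+\chi h$ on $\{\rho<2s\}$, where $2\le s\le K/2$. The value $w(0)=0$ is an average of $w$ over the connected set $\{\rho=s\}$, so $w$ has a zero there. Applying (4) to $g\pm w$ and to $g$ gives $g\pm w\ge c_0^2g$ on that set. That is,

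$$|w|\le(1-c_0^2)(b+\chi h)\quad\text{on }\{\rho=s\}.\tag{6}$$

Optional stopping then gives $|w|\le b+(1-c_0^2)\chi h$ on $\{\rho\le s\}$.

Repeating this for $s=K/2,K/4,\dots$, we reach (6) at $s=2$ with $\chi\le CK^{-\gamma}$. The maximum principle yields $b\le(1-c_0^2)(b+\chi q/c_0)$, which proves (5). Applying (5) to a nonzero linear function of $z^\perp$ shows that $\theta\ge1/K$. We take $K$ large enough that $4\theta<1$.

*Step 2: General solutions.* Define $\beta\in(0,1)$ by $K^{-\beta}=4\theta$. Let $L\tilde u=\tilde f$ in $B(0,1)$, and put $o(s)=\operatorname{osc}_{B(0,s)}\tilde u$. We claim that

$$o(s)\le C_K\,s^\beta\,\big(o(1)+\|\tilde f\|\big).\tag{7}$$

The same bound then holds around every point of $\Sigma$.

First let $\tilde f=0$ and $o(1)\le1$. Translates of $\tilde u$ along $\Sigma$ are solutions. Applying (F2) repeatedly to fractional difference quotients [Caffarelli and Cabré 1995, Lemma 5.6] shows that $\tilde u$ is $C$-Lipschitz along $\Sigma$ in the closed ball of radius $1/2$.

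For $Ks\le1/4$, let $\zeta$ be the first time that $\rho(X^0)=Ks$. The function $w(z)=\mathrm E_z\tilde u((X^0_\zeta)^\perp)$ is an invariant solution with oscillation at most $o(Ks)$. Let $\zeta'$ be the minimum of $\zeta$ and the exit time from $B(0,1/2)$. For $|z|\le s$,

$$|\tilde u(z)-w(z)|\le\mathrm E_z\big|\tilde u(X^0_{\zeta'})-\tilde u((X^0_\zeta)^\perp)\big|\le C\,\mathrm E_z|X^0_{\zeta'}|\le CKs .$$

The middle inequality uses the Lipschitz bound when $\zeta'=\zeta$, and $|X^0_{\zeta'}|=1/2$ otherwise. The last uses $\mathrm E\zeta\le C(Ks)^2$.

By (5), $o(s)\le\theta\,o(Ks)+CKs$. Since $\theta\ge1/K$, iteration gives $o(K^{-j})\le C_K(2\theta)^j$.

For general $\tilde f$, subtract on $B(0,t)$ the solution with zero boundary values, which is bounded by $Ct^2\|\tilde f\|$. This gives

$$o(K^{-j}t)\le C_K2^{-j}K^{-j\beta}o(t)+C_Kt^2\|\tilde f\|.$$

Fix $j$ with $C_K2^{-j}\le1/2$ and iterate over $t=1,K^{-j},K^{-2j},\dots$ to obtain (7).

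*Step 3: Time spent near $\Sigma$.* There is an $\epsilon_K>0$ such that, for $\epsilon\le\epsilon_K$, every $\epsilon$-perturbation started on $\{\rho=2\}$ reaches $\{\rho=K\}$ before $\{\rho=1\}$ with probability at least $q/2$. Otherwise, take counterexamples with $\epsilon\to0$, converging coefficients, and converging starting points in $\Sigma^\perp$. By closure and (F1), the perturbed and unperturbed processes have the same weak limit. That limit crosses each cylinder immediately on hitting it. Both probabilities therefore converge to the same number, which is at least $1/K$, a contradiction.

Let $\Phi(s,R)$ be the supremum, over starting points and $\epsilon$-perturbations, of the expected time in $\{\rho\le s\}$ before reaching $\{\rho\ge R\}$. Then $\Phi(R,R)\le CR^2$. The expected number of passages from $\{\rho\le1\}$ to $\{\rho=2\}$ before reaching $\{\rho=K\}$ is at most $2/q$. By scaling, $\Phi(s,Ks)\le Cs^2/q$.

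For $Ks\le R$, consider the successive passages from $\{\rho\le Ks/2\}$ to $\{\rho=Ks\}$. They contain all the time spent in $\{\rho\le s\}$. Each has conditional mean duration at least $c(Ks)^2$, and contributes conditional mean time at most $\Phi(s,Ks)$ in $\{\rho\le s\}$. Therefore

$$\Phi(s,R)\le C_2K^{-2}q^{-1}\Phi(Ks,R),$$

with $C_2\ge1$ independent of $K$. Defining $\beta'$ by $K^{\beta'}=C_2/q$, we obtain

$$\Phi(s,6)\le C_Ks^{2-\beta'}\qquad(s\le6).\tag{8}$$

The unknown probability $q$ cancels in $K^{\beta-\beta'}=K^\gamma/(4C_1C_2)$. Fix $K$ so large that this ratio is at least 2. Then $\beta-\beta'\ge c$.

*Step 4: Summation.* There is a $c_1\in(0,1/8]$, depending only on $m$, such that $B(z,2c_1\rho(z))$ misses at least one hyperplane of $\mathcal H$ whenever $\rho(z)>0$. On that ball, $a$ agrees with a coefficient belonging to a smaller family, so the induction hypothesis applies.

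Fix a small dyadic $s_0$, and let $s(z)=\min\{1,\max\{\rho(z),s_0\}\}$. Divide the path into steps, where a step starting at $z$ ends on leaving $B(z,c_1s(z))$. For dyadic $s\in[s_0,1]$, say that the step has class $s$ if $s\le s(z)<2s$. We consider steps that start before $\tau$.

A step of class $s<1$, run to completion, stays in $\{\rho\le3s\}\cap B(x,2)$ and has conditional mean duration at least $cs^2$. If such a step is possible, then $B(x,2)\subset\{\rho<6\}$. By (8), the expected number of steps of class $s$ is at most $Cs^{-\beta'}$. This also holds for $s=1$. By (7), the oscillation of $u$ on the doubled ball of a step of class $s$ is at most $Cs^\beta$.

Each step, stopped at $\tau$, thus contributes at most $C\epsilon s^\beta$ in conditional mean to (3) if it starts in $\{\rho\ge s_0\}$. Any other step contributes at most $Cs_0^\beta$, by the trivial bound. The total is at most

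$$C\epsilon\sum_{s\le1\text{ dyadic}}s^{\beta-\beta'}+Cs_0^{\beta-\beta'}.$$

Letting $s_0\to0$ proves (3). ∎

From now on $\mathcal H$ contains all the hyperplanes $\{z_i=z_j\}$. Let $e_\pi$ be the unit vectors of $\mathbb R^\Pi$, and put $V_t=\int_0^te_{\pi(X_s)}ds$. Define $V^0$ likewise from $X^0$. On $\mathbb R^m\times\mathbb R^\Pi$ we use the metric

$$d\big((z,w),(z',w')\big)=\min\{1,\ \mathcal I\{z\ne z'\}+|w-w'|\}.$$

**LEMMA B.2.** *Let $X$ be a continuous martingale with $\alpha_t\in\mathcal A$ and $|\alpha_t-a(X_t)|\le\epsilon(1+t)$, where $0<\epsilon\le1/2$. Let $X^0$ have the same starting point, and let $\tau$ be an independent exponential time with mean 1.*

*(i) The laws of $X_\tau$ and $X^0_\tau$ are within $C\epsilon$ in total variation.*

*(ii) The pairs $(X_\tau,V_\tau)$ and $(X^0_\tau,V^0_\tau)$ can be coupled so that $\mathrm E\,d\le C\epsilon\log(1/\epsilon)$.*

PROOF. (i) For bounded Borel $\phi$, the function $u(z)=\mathrm E_z\phi(X^0_\tau)$ solves $Lu=u-\phi$. Since $\mathrm E\int_0^\tau g(X_t)\,dt=\mathrm Eg(X_\tau)$,

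$$\mathrm E\phi(X_\tau)-u(X_0)=\mathrm E\Big[u(X_\tau)-u(X_0)-\int_0^\tau(u-\phi)(X_t)\,dt\Big].$$

Cut the path whenever it has moved one unit, or one unit of time has elapsed, since the previous cut. The $j$th piece has perturbation at most $\epsilon(j+1)$, and starts before $\tau$ with probability at most $Ce^{-cj}$. Summing (3) over the pieces proves (i).

(ii) For $\lambda\ge1$, let $\mathcal B_\lambda(M)$ be the class of Borel functions $\phi(z,w)$, smooth in $w$, whose partial derivatives in $w$ of each order $n\ge0$ are bounded by $M(\lambda/2)^n$. Let $T_1<T_2<\cdots$ be an independent Poisson process of rate $\lambda$, with $T_0=0$. Expanding in a Taylor series and writing powers of $V$ as iterated integrals gives

$$\mathrm E\,\phi(X_{T_1},w+V_{T_1})=\sum_{n\ge0}\lambda^{-n}\,\mathrm E\big[\partial_{\pi(X_{T_1})}\cdots\partial_{\pi(X_{T_n})}\phi(X_{T_{n+1}},w)\big].\tag{9}$$

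By (i) and scaling, the conditional transition from $X_{T_j}$ to $X_{T_{j+1}}$ is within $C\epsilon(1+T_j)$ of the unperturbed one. The law of $(X_{T_1},\dots,X_{T_{n+1}})$ is therefore within $C\epsilon(n+1)^2$ of its unperturbed counterpart. The $n$th integrand in (9), including the factor $\lambda^{-n}$, is bounded by $M2^{-n}$. So replacing $X$ by $X^0$ changes (9) by at most $C\epsilon M$. Starting from time $T_j$, the corresponding conditional bound is $C\epsilon M(1+T_j)$.

The transition operator of $(X^0,V^0)$ commutes with translations in $w$, and hence preserves $\mathcal B_\lambda(M)$. Replacing one transition at a time, we find that

$$\big|\mathrm E\phi(X_{T_n},V_{T_n})-\mathrm E\phi(X^0_{T_n},V^0_{T_n})\big|\le C\epsilon M(n+n^2/\lambda).$$

If $n$ is independent and geometric with mean $\lambda$, then $T_n$ has the law of $\tau$. The difference at $\tau$ is thus at most $C\epsilon M\lambda$.

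Finally, let $\phi$ be Borel and 1-Lipschitz for $d$, with $|\phi|\le1$. Choose a Schwartz kernel with integral one whose Fourier transform is supported in $[-1,1]^\Pi$. Let $\phi_j$ be the convolution of $\phi$ in $w$ with this kernel at scale $2^{-j}$. Then $\|\phi-\phi_j\|\le C2^{-j}$. Bernstein's inequality for band-limited functions gives

$$\phi_0\in\mathcal B_2(C),\qquad\phi_j-\phi_{j-1}\in\mathcal B_{2^{j+1}}(C2^{-j}).$$

Each of these pieces contributes at most $C\epsilon$. Stopping at $j=\lceil\log_2(1/\epsilon)\rceil$ gives the bound $C\epsilon\log(1/\epsilon)$ for $\phi$. Kantorovich–Rubinstein duality for lower semicontinuous metrics [Villani 2003, Theorem 1.14] supplies the coupling. ∎

## C. UNIQUENESS FROM A POSITIVE TIME

We now let the coefficients depend on the occupation times. Couplings have been used to prove weak uniqueness in other degenerate problems, for example by Kulik and Scheutzow [2020]. The function $\psi$ below plays the role of the modulus in Osgood's uniqueness criterion.

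**LEMMA C.1.** *Let $a_\pi:\mathbb R^\Pi\to\mathcal A$ be Lipschitz. From each starting point there is exactly one law for $(Z,U)$ under which $dU=e_{\pi(Z)}dt$ and $Z$ is a continuous martingale with covariance rate $a_{\pi(Z)}(U)$.*

PROOF. Existence follows by smoothing the indicators of the chambers and using closure. Tightness and closure also show that the solutions starting in a compact set form a compact set.

Fix a 1-Lipschitz function $g$ with $|g|\le1$, and a large $\lambda$. Let $F^+(x)$ and $F^-(x)$ be the maximum and minimum of

$$\lambda\,\mathrm E\int_0^\infty e^{-\lambda t}g(Z_t,U_t)\,dt$$

over solutions from $x$. These functions are semicontinuous, hence Borel. Put $F(x,x')=F^+(x)-F^-(x')$. Our goal is to show that $F(x,x)=0$.

For $\eta>0$, $x=(z,w)$ and $x'=(z',w')$, define

$$\delta=\eta+|w-w'|+A_1|z-z'|^2,\qquad y=\log(1/\delta)-A_2\,\mathcal I\{z\ne z'\},$$

where $A_1,A_2$ are chosen below. Let $\psi(y)=1/\log\max\{y,e\}$.

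Take any solutions from $x$ and $x'$. Let $\xi$ and $\xi'$ be their states at an independent exponential time with mean $\delta$. Write $\tilde\delta,\tilde y$ for the values of $\delta,y$ at $(\xi,\xi')$. We claim that there are $C_0,y_0$, independent of $\eta$ and $\lambda$, such that for $y\ge y_0$ the laws of $\xi$ and $\xi'$ can be coupled with

$$\mathrm E\,\psi(\tilde y)\le(1+C_0\delta)\,\psi(y).\tag{10}$$

Rescale $Z$ by $\delta^{-1/2}$, and rescale time and the increments of $U$ by $\delta^{-1}$. Both solutions then satisfy Lemma B.2 with the frozen matrices $a_\pi(w)$ and with $\epsilon=C\delta$. Also, the exponential martingale inequality shows that, in any coupling, $\Xi=\max\{1,\tilde\delta/\delta\}$ satisfies

$$\Pr\{\Xi>s\}\le Ce^{-c\sqrt s}.\tag{11}$$

The constants in (11) depend on $A_1$ but not on $A_2$.

*Case $z\ne z'$.* The rescaled starting points are at most $A_1^{-1/2}$ apart. Apply (F2) to the function $u$ in the proof of Lemma B.2(i). For large $A_1$, the two frozen laws at the exponential time are then within $1/4$ in total variation. By Lemma B.2(i), for large $y_0$ there is a coupling in which the event $E$ that the $Z$-components agree has probability at least $1/2$.

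We have $\tilde y\ge y+J$, where $J=A_2\mathcal I\{E\}-\log\Xi$. Choose $A_2$ so that $\mathrm EJ\ge1$. Since $\psi$ is nonincreasing, Taylor's formula gives

$$\mathrm E\psi(\tilde y)\le\psi(y)-\frac{\mathrm EJ}{y\log^2y}+\frac{C\,\mathrm EJ^2}{y^2\log^2y}+\Pr\{J<-y/2\}.$$

By (11), the right side is at most $\psi(y)$ for large $y$.

*Case $z=z'$.* Here $y=\log(1/\delta)$. Glue the two couplings from Lemma B.2(ii). The $d$-distance $D$ between the rescaled increments then satisfies $\mathrm ED\le C\delta y$.

On $\{D<1\}$ the $Z$-components agree and $\tilde y\ge y-D$. On $\{D=1\}$ we have $\tilde y\ge y-A_2-\log\Xi$. Splitting according to whether $\Xi\le y^3$ and using (11), we get

$$\mathrm E(y-\tilde y)^+\le C\delta y\log y,\qquad\Pr\{\tilde y<y/2\}\le C\delta^2.$$

Since $|\psi'|\le C/(y\log^2y)$ on $[y/2,\infty)$, this proves (10).

To finish, take $\lambda\ge2C_0$ and $y_1\ge\max\{y_0,e\}$ with $e^{-y_1}<1/\lambda$. Let $M=\sup_{x,x'}F(x,x')/\psi(y)$. This is nonnegative, and it is finite because $\delta\ge\eta$. If $y\le y_1$, then $F/\psi\le2\log y_1$.

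If $y>y_1$, then $\lambda\delta<1$. An exponential time of rate $\lambda$ can be generated by waiting an exponential time of mean $\delta$ and then, with probability $1-\lambda\delta$, a further exponential time of rate $\lambda$. Apply this to solutions attaining $F^+(x)$ and $F^-(x')$. Their conditional laws are again solutions, so

$$F(x,x')\le\lambda\delta\,\mathrm E|\xi-\xi'|+(1-\lambda\delta)\,\mathrm EF(\xi,\xi').$$

Now $\mathrm E|\xi-\xi'|\le C\sqrt\delta\le C_3\psi(y)$. With (10), this gives

$$F(x,x')/\psi(y)\le M-\lambda\delta\,(M/2-C_3).$$

Since $\delta\ge\eta$, taking the supremum forces $M\le\max\{2C_3,2\log y_1\}$. This bound does not involve $\eta$. Hence $F(x,x)\le M\psi(\log(1/\eta))\to0$ as $\eta\to0$.

This holds for all $g$ and all large $\lambda$, so the one-dimensional distributions are unique. Uniqueness of the law and the strong Markov property follow [Stroock and Varadhan 1979, Chap. 6]. ∎

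For system (1), started from a nonnegative $U\ne0$, Itô's formula gives

$$dZ_i=-\frac{r_{i,\pi(Z)}Z_i}{N_i}\,dt+\frac{\sigma_i\sqrt{r_{i,\pi(Z)}}}{N_i}\,dW_i .$$

On a bounded time interval, each $N_i$ stays in a deterministic compact subset of $(0,\infty)$. Truncating $N_i$ outside that set produces covariance matrices as in Lemma C.1. The drift has linear growth and can be added or removed by Girsanov's theorem. Thus **(1) is well posed from every such state.**

## D. PROOF OF THEOREM 3.2

It remains to show that the process forgets what happened near time zero. The following lemma matches the occupation times of two solutions exactly.

**LEMMA D.1.** *For each $R$ there are $t_1\ge2$ and $c_*>0$ with the following property. Any two solutions of (1), started at time 1 from states with $U\ge0$, $\sum_\pi U_\pi=1$ and $|S|\le R$, have laws at time $t_1$ with common mass at least $c_*$.*

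PROOF. List the rankings as $\pi_1,\dots,\pi_M$, where $M=m!$, so that consecutive rankings differ by exchanging two adjacent solutions [Johnson 1963]. We steer the process through them in this order.

By Girsanov's theorem, prescribing an adapted drift of linear growth for $Z$ defines a law $Q$ that is equivalent to the original law $P$ on bounded time intervals. Below, *tight* means tight under $Q$, uniformly over the starting states. The *margin* is $\min_{i\ne j}|Z_i-Z_j|$. The *spreading drift* of strength $A$ for a ranking gives drift $-nA$ to the solution in position $n$. Put $\eta=1/(100M)$.

*Stage 0.* On $[1,2]$, use a spreading drift for $\pi_1$. Make it strong enough that, except with probability $\eta$, the ranking at time $\tau_0=2$ is $\pi_1$ with margin at least 1.

*Stage $j$, for $1\le j<M$.* Inductively, $\tau_{j-1}$ and $Z(\tau_{j-1})$ are tight. If the earlier stages succeeded, then the ranking at $\tau_{j-1}$ is $\pi_j$ and the reciprocal of the margin is tight. Let $i,i'$ be the solutions to be exchanged, with $i$ ahead in $\pi_j$. Define

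$$\omega=\Big(\frac{\sigma_i^2r_{i\pi_j}}{N_i^2}+\frac{\sigma_{i'}^2r_{i'\pi_j}}{N_{i'}^2}\Big)^{-1/2},\qquad D=\omega\,(Z_i-Z_{i'}).$$

Then $ct\le\omega(t)\le Ct$ and $|\dot\omega|\le C$.

Use a spreading drift of strength $A_j$ for $\pi_j$, with $i$ and $i'$ sharing one position. Add $D\dot\omega/\omega^2$ to the drift of $Z_{i'}$. Under this drift, $D$ is a martingale. Its quadratic variation rate lies between two positive constants, and equals exactly 1 while the ranking is $\pi_j$.

Let $\tau_j'$ be the first zero of $D$ in this stage. End the stage at the first later time $\tau_j$ at which $D=-b_j$, where $b_j$ is chosen below. By the Dambis–Dubins–Schwarz theorem,

$$\Gamma_j=b_j^{-2}\int_{\tau_j'}^{\tau_j}\mathcal I\{D>0\}\,d\langle D\rangle$$

is independent of the history at $\tau_j'$. It is distributed as the time $\Gamma$ that a Brownian motion spends above zero before hitting $-1$. The Feynman–Kac formula gives $\mathrm Ee^{-s\Gamma}=(1+\sqrt{2s})^{-1}$. This is the transform of the Brownian passage time to an independent exponential level, so $\Gamma$ has a density.

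Put $H_j=U_{\pi_j}(\tau_j')+b_j^2\Gamma_j$. The first term is at most $\tau_j'$, which is tight uniformly in $b_j$ and $A_j$. Translation is continuous in $L^1$. We can therefore choose $b_j$ so large that the conditional law of $H_j$, given the history at $\tau'_j$, is on average within $\eta$ in total variation of the law of $b_j^2\Gamma$.

With $b_j$ fixed, $\tau_j$ and the supremum of $|D|$ over the stage are tight uniformly in $A_j$. For every pair other than $\{i,i'\}$, the difference of coordinates, taken in the order of $\pi_j$, has bounded variance rate and drift at least $A_j-C|D|$. Choose $A_j$ so large that, except with probability $\eta$, all these differences stay above half the initial margin.

On this event the ranking is $\pi_j$ when $D>0$ and $\pi_{j+1}$ when $D<0$. Hence $U_{\pi_j}(\tau_j)=H_j$. At the end of the stage, $Z_{i'}-Z_i\ge cb_j/\tau_j$, so the reciprocal of the new margin is tight. So is $Z(\tau_j)$, since the drift has linear growth.

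*Final stage.* Use a spreading drift for $\pi_M$ that preserves the ranking and half the margin, except with probability $\eta$. Choose $t_1\ge3$ so that $Q\{\tau_{M-1}>t_1-1\}\le\eta$. Then choose $R'$ so that, apart from a further probability $\eta$, the quantities $|Z|$, the reciprocal of the margin, and $dQ/dP$ are all at most $R'$ at time $t_1-1$.

Let $E$ be the event that none of the exceptions occurs. On $E$, ranking $\pi_j$ never recurs after $\tau_j$, so $U_{\pi_j}(t_1-1)=H_j$ for $j<M$. The remaining coordinate is fixed by $\sum_\pi U_\pi=t_1-1$.

Under $Q$, the law of $(H_j)_{j<M}$ is within $M\eta$ of the product of the laws of $b_j^2\Gamma$, which does not depend on the starting state. For two starting states, the measures $Q\{E,\ U(t_1-1)\in\cdot\}$ thus have common mass at least $1/2$. Under $P$, their common mass is at least $1/(2R')$.

For the last unit of time, work under $P$. While the ranking remains $\pi_M$, the process $U$ is deterministic and $Z$ is a nondegenerate Gaussian diffusion. The density of $Z(t_1)$ on the event that the ranking does not change is a Gaussian density times the probability that a bridge stays in the open chamber. It is positive and lower semicontinuous in the initial state and the endpoint. It is therefore bounded below on a fixed closed ball in the chamber, uniformly over the compact set of states allowed by $E$. This gives common mass for $(Z,U)(t_1)$, and hence for $(S,U)(t_1)$. ∎

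PROOF OF THEOREM 3.2. For existence, start from $S=0$ and $U=\eta e_\pi$, and let $\eta\to0$. The laws are tight, and closure shows that each limit solves (1).

For uniqueness we pass to logarithmic time, as Han [2026] does, and use the proof of Harris's theorem in Hairer and Mattingly [2011]. Let $C_4=\max_\pi\sum_i\sigma_i^2r_{i\pi}$. Take $t_1$ and $c_*$ from Lemma D.1 with $R^2=8C_4$. For any solution from the origin, define

$$\xi_n=(s_n,u_n)=\big(t_1^{-n/2}S(t_1^n),\ t_1^{-n}U(t_1^n)\big),\qquad n\in\mathbb Z.$$

By Appendix C and scaling, this is a homogeneous Markov chain whose kernel does not depend on the solution. Moreover,

$$\mathrm E|s_n|^2\le C_4,\qquad\mathrm E\big[|s_{n+1}|^2\mid\xi_n\big]\le|s_n|^2/2+C_4 .$$

Couple two copies maximally at each step, and put

$$\Upsilon_n=|s_n|^2+|s_n'|^2,\qquad d_n=\mathcal I\{\xi_n\ne\xi_n'\}\Big(1+\frac{c_*\Upsilon_n}{4C_4}\Big).$$

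If $\Upsilon_n>R^2$, the conditional mean of $\Upsilon_{n+1}$ is at most $3\Upsilon_n/4$. If $\Upsilon_n\le R^2$, Lemma D.1 bounds the conditional mean of $d_{n+1}$ by $1-c_*/2+c_*\Upsilon_n/(8C_4)$. Hence $\mathrm Ed_{n+1}\le\varrho\,\mathrm Ed_n$ for a constant $\varrho<1$.

Start the coupling at an index tending to $-\infty$. The initial value of $\mathrm Ed_n$ is bounded, so any two solutions give the same law to every $\xi_n$. By Appendix C they have the same law on every interval $[t_1^n,\infty)$, and hence on $[0,\infty)$. ∎

## E. PROOFS OF THE REMAINING RESULTS

PROOF OF THEOREM 3.3. By (R1), every solution is sampled infinitely often. By the strong law, after an almost surely finite time $\bar Y_i>\bar Y_j$ whenever $\mu_i>\mu_j$. This proves the first assertion.

Write $(S^k,N^k)$ for the left side of (2). Put $B_i^k(u)=k^{-1/2}\sum_{p\le ku}(Y_{ip}-\mu^*)$, so that $S_i^k=B_i^k\circ N_i^k$. Donsker's theorem and (R1) show that $(B^k,N^k)$ is tight with continuous limits. Let $(B,N)$ be a subsequential limit, and put $S_i=B_i\circ N_i$. By (R1) and the law of large numbers for bounded martingale differences, $N_i(0)=0$ and the slopes of $N_i$ lie in $[p_0,\bar n]$.

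Discarding the observations taken through iteration $\kappa$ changes $(S^k,N^k)$ by a quantity that tends to zero almost surely. After this change, Wald's identities show that

$$S_i^k\qquad\text{and}\qquad S_i^kS_j^k-\mathcal I\{i=j\}\sigma_i^2N_i^k$$

are martingales. On $[0,T]$, $|S_i^k|$ is bounded by the scaled maximum of an i.i.d. random walk of length $\bar nkT$, and the squares of these maxima are uniformly integrable. Thus $S$ is a continuous martingale in the filtration of $(S,N)$, with $\langle S_i,S_j\rangle=\mathcal I\{i=j\}\sigma_i^2N_i$. By the occupation time formula, the coordinates $Z_i=S_i/N_i$ are distinct for almost every $t>0$.

To identify $N$, divide the iterations into blocks of length $b=\lfloor\sqrt k\rfloor$. Call a block *settled with ranking $\pi$* if, whenever $i$ precedes $j$ in $\pi$, every value of $\bar Y_i$ during the block exceeds every value of $\bar Y_j$. Let

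$$\mathcal E_k(T)=\frac1k\sum\ \sum_{i\le m}|\Delta n_i-r_{i\pi}b|,$$

where the outer sum is over settled blocks before iteration $kT$, $\pi$ is the ranking of the block, and $\Delta n_i$ is the increment over the block. This quantity is a function of $(B^k,N^k)$.

After an almost surely finite time, $\pi$ is in force throughout any block settled with ranking $\pi$. Blocks that start before that time, or before $\kappa$, contribute $o(1)$ almost surely. By (R2), the contribution of the others is dominated by a variable with mean $O(\varepsilon_b)$. So $\mathcal E_k(T)\to0$ in probability.

By Skorokhod's representation and passage to a further subsequence, we may assume that all these convergences hold almost surely. Take a compact interval in $(0,\infty)$ on which $Z$ has strict ranking $\pi$. For large $k$, every block inside the corresponding range of iterations is settled with ranking $\pi$. Hence $N_i$ has slope $r_{i\pi}$ there. Such intervals cover almost all times, and $N$ is Lipschitz, so

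$$N_i(t)=\int_0^tr_{i,\pi(Z(s))}\,ds .$$

Lévy's characterization shows that $S$, together with the occupation times of $\pi(Z)$, solves (1). By Theorem 3.2 all subsequential limits agree, which proves (2).

Uniqueness and scaling imply that $\sqrt t\,Z(t)$ has the same law for every $t>0$. This process spends zero time on any affine hyperplane, so by Fubini's theorem $Z(1)$ gives each affine hyperplane probability zero. Thus $G$ has no atoms and is almost surely attained by a single coordinate. The remaining assertions follow from the continuous mapping theorem. ∎

PROOF OF THEOREM 3.4. For $h\in\mathbb R^m$, let

$$\mathcal M_h=\exp\sum_{i\le m}\frac{h_iS_i(1)-h_i^2N_i(1)/2}{\sigma_i^2}.$$

Since $N(1)$ is bounded, $\mathrm E\mathcal M_h=1$.

Take every $h_i=-x$. On $\{G\le-x\}$ we have $S_i(1)\le-xN_i(1)$ for all $i$, so

$$\log\mathcal M_h\ge\frac{x^2}2\sum_{i\le m}\frac{N_i(1)}{\sigma_i^2}\ge\frac{I_-x^2}2 .$$

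Markov's inequality gives the bound on the left tail.

For the right tail, fix $\pi$ and let $\ell=\ell(\pi)$. Take $h_\ell=x+\sqrt x$, and $h_i=(m-n)\sqrt x$ for the solution in position $n\ge2$. Under $dQ=\mathcal M_h\,dP$, the processes $S_i-h_iN_i$ are martingales on $[0,1]$ with bounded quadratic variation. For a constant $C$ independent of $x$, the event $E$ that they all stay in $[-C,C]$ has $Q(E)\ge1/2$.

On $E$ we have $|Z_i(t)-h_i|\le C/t$, so for large $x$ the ranking is $\pi$ on $[Cx^{-1/2},1]$. Consequently, on $E$,

$$G\ge x,\qquad N_i(1)=r_{i\pi}+O(x^{-1/2}),\qquad\log\mathcal M_h\le\frac{r_{\ell\pi}x^2}{2\sigma_\ell^2}+Cx^{3/2}.$$

The identity $P(E)=\mathrm E_Q[\mathcal M_h^{-1};E]$ now gives both the bound on the right tail and the assertion about the support. The assertion about $n_i(k)/k$ then follows from (2).

If $m\ge2$, then $I_+<I_-$. The law of $G$ is then not symmetric about any point, so it is not normal. If $m=1$, then $S_1$ is a Brownian motion and $N_1$ is deterministic, so $G$ is normal. ∎

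PROOF OF COROLLARY 3.5. By Theorem 3.3 and the strong law, $\Pr\{\hat\Theta_k=\{1,\dots,m\}\}\to1$, and the sample variances are consistent. Tightness, closure and Theorem 3.2 show that the law of $G$ is weakly continuous in $(\sigma_1,\dots,\sigma_m)$.

Since its distribution function $F_G$ is continuous, the estimated distribution function converges to $F_G$ uniformly, in probability. Hence $F_G(\hat q_\beta)\to\beta$ in probability. Finally, $F_G(\sqrt k(\hat\mu_k-\mu^*))$ converges in distribution to a uniform variable on $(0,1)$, which gives the stated coverage. ∎

## REFERENCES

Andradóttir, S. 1999. Accelerating the convergence of random search methods for discrete stochastic optimization. *ACM Trans. Model. Comput. Simul. 9*, 349–380.

Bass, R. F. and Pardoux, É. 1987. Uniqueness for diffusions with piecewise constant coefficients. *Probab. Theory Related Fields 76*, 557–572.

Caffarelli, L. A. and Cabré, X. 1995. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, Providence, R.I.

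Fan, L. and Glynn, P. W. 2021. Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.

Hairer, M. and Mattingly, J. C. 2011. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, Basel, 109–117.

Han, Q. 2026. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Johnson, S. M. 1963. Generation of permutations by adjacent transposition. *Math. Comp. 17*, 282–285.

Kim, D. and Krylov, N. V. 2007. Elliptic differential equations with coefficients measurable with respect to one variable and VMO with respect to the others. *SIAM J. Math. Anal. 39*, 489–506.

Krylov, N. V. 1980. *Controlled Diffusion Processes*. Springer, New York.

Krylov, N. V. and Safonov, M. V. 1981. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv. 16*, 151–164.

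Kuang, X. and Wager, S. 2024. Weak signal asymptotics for sequentially randomized experiments. *Manage. Sci. 70*. arXiv:2101.09855.

Kulik, A. and Scheutzow, M. 2020. Well-posedness, stability and sensitivities for stochastic delay equations: A generalized coupling approach. *Ann. Probab. 48*, 3041–3076.

Luedtke, A. R. and van der Laan, M. J. 2016. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist. 44*, 713–742.

Pichitlamken, J. and Nelson, B. L. 2003. A combined procedure for optimization via simulation. *ACM Trans. Model. Comput. Simul. 13*, 155–179.

Stroock, D. W. and Varadhan, S. R. S. 1979. *Multidimensional Diffusion Processes*. Springer, Berlin.

Villani, C. 2003. *Topics in Optimal Transportation*. American Mathematical Society, Providence, R.I.
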